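# On the price of depth: uniform estimation of nearly deepest points without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** Zuo and Lai studied the $\sqrt n$-consistency of a maximum projection depth estimator at a fixed, possibly asymmetric, distribution. We determine how far such a result can be made uniform in the distribution and in the dimension $d$. We work with distributions whose projections have bounded medians and uniformly nondegenerate scales, obey a growth condition at the median and the MAD, and vary Hölder continuously with the direction. A location functional is called $\eta$-deep if its outlyingness exceeds the minimum by at most $\eta\le 1$. For $d\ge3$ and a sufficiently large class constant, no $\eta$-deep functional can be estimated with worst-case truncated squared error of smaller order than $\min\{1,d/(n\eta^2)\}$. In particular, the deepest point has no uniformly consistent estimator. We construct an affine equivariant penalized maximum depth estimator that attains the bound up to a factor $\log(e/\eta)$. At normal and $t$ models with a fraction $\epsilon\le\epsilon_0<1/2$ of arbitrary contamination, its version with $\eta=1$ has both bias $O(\epsilon)$ and sampling error $O_p(\sqrt{d/n})$ once $n\ge Cd$, with constants free of $d$.

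**Keywords:** data depth, maximum depth estimator, minimax lower bound, affine equivariance, contamination bias, high dimension

**MSC(2020):** 62G35, 62H12, 62C20

## 1 Introduction

The univariate median has two virtues that are easily confused. Contamination of size $\epsilon$ moves its population value by $O(\epsilon)$. In addition, the sample median estimates that value with error $O_p(n^{-1/2})$, whether or not the distribution is symmetric. The second virtue matters under contamination too. It allows, for example, a shift much smaller than $\epsilon$ to be detected between two populations that have the same contaminated shape.

Deepest points extend the first virtue to $\mathbb R^d$. The projection median of Tyler [2] and Zuo [3] is affine equivariant, and its bias does not grow with $d$ (Adrover and Yohai [4]). Chen, Gao and Ren [5], for the halfspace median, and Depersin and Lecué [6], for the projection median, bounded the distance to the center of a contaminated normal model by $C(\sqrt{d/n}+\epsilon)$. Such bounds do not control sampling fluctuations below the level $\epsilon$.

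The second virtue is more delicate. Zuo and Lai [1], whose estimator is built on an efficient univariate weighted mean, treated $\sqrt n$-consistency without symmetry. They assumed a unique deepest point and a spanning condition on the directions in which its outlyingness is attained (their Assumption A3). Massé [7] has related results for the halfspace median. In both papers the distribution and the dimension are fixed.

Other known routes also give something up. The spatial median concentrates well without symmetry [8], but it is not affine equivariant. Its bias is of order $\epsilon\sqrt d$ for small $\epsilon$, a cost shared by locally linear estimators (He and Simpson [9]). Brunel [10] showed that well-rounded halfspace depth regions are estimated at the rate $\sqrt{d/n}$ in Hausdorff distance. One might therefore select a point from such a region. However, every Lipschitz selection from convex bodies has constant at least of order $\sqrt d$, the order achieved by the Steiner point [11]. This route gives only $d/\sqrt n$, which is uninformative until $n$ exceeds $d^2$.

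How deep, then, can a location functional be while remaining estimable at the rate $\sqrt{d/n}$ without symmetry? We answer this on a class of distributions with uniformly regular projections (Assumptions B1–B3 below). Let $\mathcal R(n,d,\eta)$ be the smallest worst-case squared error, truncated at 1, over all estimators of all functionals whose outlyingness is within $\eta$ of the minimum. For $d\ge3$, $0<\eta\le1$ and a large enough class constant, we prove
$$c\min\Big\{1,\frac{d}{n\eta^2}\Big\}\ \le\ \mathcal R(n,d,\eta)\ \le\ C\,\frac{d\log(e/\eta)}{n\eta^2},\tag{1}$$
with constants free of $n$, $d$ and $\eta$. So the consistency theorem of [1] has no uniform version on this class, whatever estimator is used. Any fixed concession in depth restores the parametric rate, with no uniqueness or spanning assumption.

The upper bound is attained by an affine equivariant estimator that retains the dimension-free bias of the projection median. To our knowledge, this bias and a uniform $\sqrt{d/n}$ sampling error under contamination have not been obtained together before.

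Several ingredients are borrowed. Replacing a supremum over directions by an average with entropy cost $O(d)$ is in the spirit of PAC-Bayesian bounds [12]. The norm used in our penalty is that of an $L^q$ centroid body [13]. The lower bound ends with a Cramér–Rao argument in the tradition of Hodges and Lehmann [14].

Section 2 defines the estimator. Section 3 gives its uniform rate and the lower bound. Section 4 treats breakdown and contamination, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 A penalized maximum depth estimator and its primary properties

### 2.1 Outlyingness and nearly deepest points

Throughout, $d\ge2$, $F_u$ is the law of $u'X$ when $X\sim F$, and $F_{nu}$ is its empirical version based on $X^n=\{X_1,\dots,X_n\}$. Medians are midpoints of median intervals.

The univariate location functional $\mu$ is either Med or the projection depth weighted mean (PWM) of [1]. For a law $G$ with median $a$ and MAD $b>0$,
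$$\mathrm{PWM}(G)=a+b\,\frac{\int\psi((y-a)/b)\,dG(y)}{\int W((y-a)/b)\,dG(y)},\qquad W(t)=w\Big(\frac1{1+|t|}\Big),\quad\psi(t)=tW(t).\tag{2}$$
If $b=0$, then $\mathrm{PWM}(G)=a$. We assume that $w$ is nondecreasing on $[0,1]$, has a Lipschitz derivative, and satisfies $w(0)=0<w(r)$ for $r>0$. The weights used in the tables of [1] qualify.

Put $m(u)=\mu(F_u)$ and $s(u)=\mathrm{MAD}(F_u)$. The outlyingness and its minimum are
$$O(x,F)=\sup_{u\in S^{d-1}}\frac{|u'x-m(u)|}{s(u)},\qquad O^*(F)=\inf_xO(x,F).$$
The projection depth is $1/(1+O)$, and the functional $T(F)$ of [1] maximizes it. A functional $L$ is **$\eta$-deep** on a class of distributions if $O(L(F),F)\le O^*(F)+\eta$ throughout the class. Its depth is then within $\eta$ of the maximum.

For a sample we use $m_n(u)=\mu(F_{nu})$ and $s_n(u)=\mathrm{MAD}_k(u'X^n)$, with any $1\le k\le d$. Here $\mathrm{MAD}_k$ averages the absolute deviations from the median of ranks $\lfloor(n+k)/2\rfloor$ and $\lfloor(n+k+1)/2\rfloor$; see [2, 15].

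### 2.2 The estimator and its primary properties

Call a pair $(m,s)$ of Borel functions *admissible* if:

- both are positively homogeneous of degree one;
- $m$ is odd and $s$ is even;
- $|m|$, $s$ and $1/s$ are bounded on $S^{d-1}$.

For a function $g$ with the properties of $s$, let $\nu_g$ be the probability measure on $S^{d-1}$ with density proportional to $g^{-d}$. It is the law of the direction of a uniform point of $\{g\le1\}$.

Fix $0<\eta\le1$. Let $q=2d$, and let $p$ be the least even integer with $p\ge2d\eta^{-1}\log(e/\eta)$. The construction has three steps.

First, soften the outlyingness:
$$A(x)=\Big\|\frac{u'x-m(u)}{s(u)}\Big\|_{L^p(\nu_s)},\qquad\Delta=\min_xA(x).\tag{3}$$

Second, build from $s$ a uniformly convex norm. For positive definite $\Sigma$, let
$$J(\Sigma)=\Big\|\frac{u'\Sigma u}{s(u)^2}+\frac{s(u)^2}{u'\Sigma u}\Big\|_{L^q(\nu_s)},\qquad J_*=\min_\Sigma J(\Sigma),$$
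and put
$$v(u)^2=\min\{u'\Sigma u:\ J(\Sigma)\le2J_*\},\qquad N(z)=\Big\|\frac{u'z}{v(u)}\Big\|_{L^q(\nu_v)}.\tag{4}$$
All matrices that fit $s$ reasonably well enter (4), so no single scatter matrix has to be estimated.

Third, if $\Delta>0$, let $\rho$ be the probability measure on $\mathbb R^d$ with density proportional to $A(x)^{-6d}$, and define
$$R(y)=\Big(\int N(y-x)^q\,\rho(dx)\Big)^{1/q},\qquad T^\eta=\arg\min_y\ \{A(y)^2+\eta R(y)^2\}.\tag{5}$$
The penalty $R(y)$ is a soft version of the distance from $y$ to the farthest deep point. If $\Delta=0$, let $T^\eta$ be the unique zero of $A$. Lemma 2 shows that all these objects exist.

We write $T^\eta(F)$ and $T_n^\eta$ for the values at $(m,s)$ and $(m_n,s_n)$. If the sample pair is not admissible, let $T_n^\eta$ be the sample mean.

Both $T^\eta(F)$ and $T_n^\eta$ are affine equivariant. Indeed, $X\mapsto BX+b$ replaces $m(u)$ by $m(B'u)+u'b$ and $s(u)$ by $s(B'u)$. The integrands over directions are homogeneous of degree zero, so their integrals are averages over $\{s\le1\}$ or $\{v\le1\}$. A linear change of variables shows that $\Sigma$ is replaced by $B\Sigma B'$ and $v(u)$ by $v(B'u)$, and that $A$ and $R$ are affine invariant.

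If $F$ is $\mu$-symmetric about $\theta$, meaning that $m(u)=u'\theta$, then $\Delta=0$ and $T^\eta(F)=\theta$. Thus $T^\eta$ is Fisher consistent.

## 3 Uniform rates for nearly deepest points

### 3.1 Preliminary lemmas

Fix $\kappa\ge2$. Write $a_u=\mathrm{Med}(F_u)$ and $b_u=\mathrm{MAD}(F_u)$, and let $\mathrm{Lev}$ be the Lévy distance. The following assumptions refer to all unit vectors $u,\tilde u$.

**Assumption B1.** $|a_u|\le\kappa$ and $1/\kappa\le b_u\le\kappa$.

**Assumption B2.** For $0<r\le1/\kappa$, each of the events
$$u'X\le a_u-r,\qquad u'X\ge a_u+r,\qquad|u'X-a_u|\le b_u-r,\qquad|u'X-a_u|\ge b_u+r$$
has probability at most $1/2-r/\kappa$.

**Assumption B3.** $\mathrm{Lev}(F_u,F_{\tilde u})\le\kappa\|u-\tilde u\|^{1/\kappa}$.

**Remark 1.** For the upper bounds, the assumptions need only hold in some affine coordinate system, in which the error is then measured. The estimator uses neither that system nor $\kappa$. Assumption B2 plays the role of the density conditions in Assumption A2 of [1]. Assumption B3 holds, for a suitable $\kappa$, whenever the $F_u$ have uniformly polynomially decaying tails. It is not needed in Theorem 2.

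Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $w$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

**Lemma 1.** (i) *Assume* B1 *and* B2*, and let $h=\mathrm{Lev}(G,F_u)\le c$ for a unit vector $u$. Then $|\mu(G)-\mu(F_u)|\le Ch$. For $|\beta|\le c$, every $(1/2+\beta)$-quantile of $|Y-\mathrm{Med}(G)|$, $Y\sim G$, is within $C(h+|\beta|)$ of $b_u$.*

(ii) *Every law $G$ satisfies $|\mu(G)-\mathrm{Med}(G)|\le C\,\mathrm{MAD}(G)$.*

(iii) *Let $F_0$ be spherically symmetric about $0$, with a positive continuous one-dimensional marginal density $f_0$. For $\epsilon\le\epsilon_0<1/2$, every mixture $(1-\epsilon)F_0+\epsilon Q$ satisfies* B1 *and* B2 *with $\kappa=\kappa(f_0,\epsilon_0)$.*

The next lemma describes the geometry of the construction. Its main point is that the convexity constant does not deteriorate with $d$.

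**Lemma 2.** *Let $(m,s)$ be admissible with $1/\kappa\le s\le\kappa$ on $S^{d-1}$, and let $x_*$ minimize $A$.*

(i) *The set $\{J\le2J_*\}$ is compact and convex, and its members have all eigenvalues in $[c,C]$.*

(ii) *$N(z)\asymp\|z\|$ and $A(x)\asymp\Delta+\|x-x_*\|$, and $A$ is $C$-Lipschitz.*

(iii) *If $\Delta>0$, then $R$ is $C$-Lipschitz, $R(y)\asymp\Delta+\|y-x_*\|$, and $\nabla^2(R^2)\succeq cI$.*

(iv) *$A(T^\eta)\le(1+C\eta)\Delta$, and $\|T^\eta-x\|\le CA(x)$ for every $x$.*

The error of $(m_n,s_n)$ is of order $\sqrt{d/n}$ in the worst direction, but only $n^{-1/2}+d/n$ in a given direction. The following device carries the smaller error through the construction. For a bounded random variable $Y$, let
$$\tau(Y)=\inf\{t\ge0:\ E\cosh(\lambda Y)\le\exp(\lambda^2t^2)\ \text{ for all }\lambda\ge1\}.$$

**Lemma 3.** (i) *$\tau$ is subadditive and is monotone in $|Y|$. For constants $b>0$, $\tau(bY)\le\max(b,\sqrt b)\,\tau(Y)$ and $\tau(b)\le\sqrt b$.*

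(ii) *Let $\Pi$ be a nonrandom probability measure. Let $Y(\alpha)$ be a bounded measurable random field with $\tau(Y(\alpha))\le t$ for all $\alpha$. Then*
$$\tau\Big(\int Y\,d\Pi\Big)\le t,\qquad\tau\Big(\log\int e^Y d\Pi\Big)\le t.$$
*If $\hat\Pi$ is the probability measure proportional to $e^Y\Pi$, then $\tau(\log(d\hat\Pi/d\Pi)(\alpha))\le2t$ for all $\alpha$, and $|\log(d\hat\Pi/d\Pi)|\le2\sup|Y|$.*

**Lemma 4.** *Let $r\ge2$ be an even integer, $\nu$ a nonrandom probability measure, and $\|\cdot\|_r$ the norm of $L^r(\nu)$. Let $f\ne0$ be a nonrandom element of $L^r(\nu)$, and put $\phi=(f/\|f\|_r)^{r-1}$. Suppose a random function $\hat f$ satisfies*
$$|\hat f-f|\le\max(\|f\|_r,|f|)\,D,$$
*where $0\le D\le1/4$ and $\tau(rD(\alpha))\le t$ for every $\alpha$. Put $\gamma=(\|\hat f\|_r-\int\phi\hat f\,d\nu)/\|f\|_r\ge0$. Then, with an absolute constant $C$,*
$$\tau\big(r\log(\|\hat f\|_r/\|f\|_r)\big)\le Ct,\qquad E\gamma\le Ct^2/r.$$

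These lemmas lead to the key stability estimate.

**Lemma 5.** *Let $(m,s)$ be a nonrandom admissible pair with $|m|\le\kappa$ and $1/\kappa\le s\le\kappa$ on $S^{d-1}$. Let $(\hat m,\hat s)$ be a random admissible pair, and put $Z=|\hat m-m|+|\hat s-s|$. Suppose that $\sup_{S^{d-1}}Z\le\delta\le c$ and that $\tau(d\,Z(u))\le d\,a$ for each unit $u$. Then*
$$E\|\hat T^\eta-T^\eta\|^2\le C\Big(\frac{\delta^2}{\eta^2}+\frac{pa^2}{\eta}\Big).$$

### 3.2 Depth and uniform $\sqrt n$-consistency

The penalty costs little depth.

**Theorem 1.** *Under* B1, *$\|T^\eta(F)-x\|\le C\,O(x,F)$ for every $x$, and $O(T^\eta(F),F)\le C\,O^*(F)$. Under* B1–B3,
$$O(T^\eta(F),F)\le O^*(F)+C\eta.$$

In return, it gives a uniform rate with no condition on the set of deepest points.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent with a law $F$ satisfying* B1 *and* B2*. If $t\ge1$ and $n\ge C(d+t)$, then with probability at least $1-2e^{-t}$,*
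$$\|T_n^\eta-T^\eta(F)\|^2\le C\,\frac{t\,d\log(e/\eta)}{n\eta^2}.$$

### 3.3 A lower bound for all nearly deepest functionals

Let $\mathcal F$ be the class of distributions on $\mathbb R^d$ satisfying B1–B3, and define
$$\mathcal R(n,d,\eta)=\inf_L\ \inf_{L_n}\ \sup_{F\in\mathcal F}E_F\min\{1,\|L_n-L(F)\|^2\}.$$
Here $L$ ranges over all $\eta$-deep functionals on $\mathcal F$, and $L_n$ over all estimators. Neither has to be equivariant, and $L$ may depend on $n$.

**Theorem 3.** *There is $\kappa_0=\kappa_0(w)$ such that* (1) *holds for all $\kappa\ge\kappa_0$, $d\ge3$, $n\ge1$ and $0<\eta\le1$. The upper bound is attained by $T^{c\eta}$ and $T_n^{c\eta}$. For the same $\kappa$ and $d$, $\mathcal R(n,d,0)\ge c$ for every $n$.*

The lower bound comes from contaminated normal distributions whose outlyingness has a nearly flat valley of dimension about $d/2$. Moving the $\eta$-deep points a constant distance along the valley requires only a change in $F$ of statistical size $O(\eta)$.

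**Remark 2.** The last assertion applies to $T(F)$, however ties are resolved. It does not contradict pointwise results such as Theorem 1 of [1].

## 4 Robustness of the penalized estimator

### 4.1 Finite sample breakdown point

Let $\mathrm{BP}$ be the least fraction of observations whose replacement can make an estimator unbounded.

**Theorem 4.** *If $k=d$, $n\ge d+1$ and $X^n$ is in general position, then $\mathrm{BP}(T_n^\eta,X^n)\ge\lfloor(n-d+1)/2\rfloor/n$.*

This is at most $1/n$ below the best value stated in Theorem 3 of [1].

### 4.2 Bias and sampling error under contamination

**Theorem 5.** *Let $X_0$ have a law $F_0$ as in Lemma* 1(iii)*, and let $B$ be nonsingular. Let $F$ be the mixture of the law of $\theta+BX_0$ and an arbitrary law $Q$, with weight $\epsilon\le\epsilon_0<1/2$ on $Q$. Take $\eta=1$. There is $C=C(f_0,\epsilon_0,w)$ such that*
$$\|B^{-1}(T^1(F)-\theta)\|\le C\epsilon.$$
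*For an independent sample from $F$, $t\ge1$ and $n\ge C(d+t)$,*
$$P\Big(\|B^{-1}(T_n^1-T^1(F))\|>C\sqrt{td/n}\Big)\le2e^{-t}.$$

For the normal model, and for $t$ models with fixed degrees of freedom (including the Cauchy), $f_0$ does not depend on $d$. At these models $T_n^1$ has both virtues of the univariate median in every dimension.

## 5 Concluding remarks

On the class $\mathcal F$, for $d\ge3$ and $\kappa\ge\kappa_0$, estimating an $\eta$-deep location to a small accuracy $\alpha$ takes on the order of $d/(\eta\alpha)^2$ observations, up to a factor $\log(e/\eta)$. Affine equivariance, a high breakdown point and dimension-free bias can all be had at this sample size.

We have not removed the logarithm, and our lower bound does not cover $d=2$. We do not know whether the product $td$ in Theorem 2 can be replaced by $t+d$. Our constants are not optimized, so the results concern rates and do not give relative efficiencies like those tabulated in [1]. We make no claim that $T_n^\eta$ can be computed quickly.

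## Appendix

**Proof of Lemma 1.** The denominator in (2) is at least $w(1/2)/2$. For $t\ge0$ and $r=1/(1+t)$,
$$W(t)=w(r),\qquad\psi(t)=(1-r)\int_0^1w'(rx)\,dx.$$
Both are Lipschitz in $r$. Hence $W$ and $\psi$ are bounded, which proves (ii), and $|W'(t)|+|\psi'(t)|\le C(1+|t|)^{-2}$ almost everywhere.

(i) The $G$-probability of a closed interval or half-line is at most $2h$ plus the $F_u$-probability of its closed $h$-neighborhood. The first two conditions in B2 therefore give $|\mathrm{Med}(G)-a_u|\le Ch$. The last two then give the assertion on quantiles.

By the derivative bound, the integrands in (2) are Lipschitz in $(a,b)$, uniformly in $y$, when $b\asymp1$. So we may replace $(a,b)$ by $(a_u,b_u)$ at a cost $Ch$. For either resulting integrand $g$,
$$\Big|\int g\,d(G-F_u)\Big|\le\int|g'(y)|\,\{h+F_u(y+h)-F_u(y-h)\}\,dy\le Ch.$$
This proves (i).

(iii) Since $\epsilon_0<1/2$, some fixed bounded interval has $F_u$-probability greater than $1/2$ for every $u$. This bounds $|a_u|$ and $b_u$. An interval of a fixed small length around $a_u$ has probability less than $1/2$, which bounds $b_u$ from below. Finally, $F_u$ dominates the measure with density $f_0/2$, and $f_0$ is bounded below on compact sets. This gives B2. $\square$

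**Proof of Lemma 2.** For $0<r\le1$, the sphere is covered by at most $(3/r)^d$ caps of Euclidean radius $r$. Hence, if $g\asymp1$ on the sphere,
$$\nu_g\{u:\|u-u_0\|\le r\}\ge(cr)^d\qquad(u_0\in S^{d-1}).\tag{6}$$

(i) The function $J$ is convex, and $2\le\inf J\le J(I)\le C$. Let $\lambda_1$ and $\lambda_d$ be the largest and smallest eigenvalues of $\Sigma$. The cap of radius $1/2$ about a top eigenvector gives $J(\Sigma)\ge c\lambda_1$. On the cap of radius $(\lambda_d/\lambda_1)^{1/2}$ about a bottom eigenvector, $u'\Sigma u\le2\lambda_d$. Since $q=2d$, (6) gives $J(\Sigma)\ge c\lambda_d^{-3/4}\lambda_1^{-1/4}$. This proves (i) and shows that $v(u)\asymp\|u\|$.

(ii) By (6), $\|u'z/g(u)\|_{L^r(\nu_g)}\asymp\|z\|$ for $g=s,v$ and all $r\ge d$. The triangle inequality gives the Lipschitz property and
$$\max\{\Delta,\ c\|x-x_*\|-\Delta\}\le A(x)\le\Delta+C\|x-x_*\|.$$

(iii) After translating and rescaling the variable, take $x_*=0$ and $\Delta=1$. The density of $\rho$ is within factors $C^{\pm d}$ of the probability density proportional to $(1+\|x\|)^{-6d}$. Under the latter, the mean of $\|x\|^{4d}$ is the ratio of beta integrals $\mathrm B(5d,d)/\mathrm B(d,5d)=1$. So the $L^{2q}(\rho)$ norm of $\|x\|$ is at most $C$.

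The density of $\rho$ is also at most $C^d$ divided by the volume of the unit ball. Thus every ball of radius $c$ has $\rho$-measure at most $1/2$. These two facts give
$$\|N(y-\cdot)\|_{L^r(\rho)}\asymp1+\|y\|\qquad(1\le r\le2q).\tag{7}$$
This is the stated order of $R$. The Lipschitz property follows from the triangle inequality.

We next show that $\nabla^2(N^2)\succeq cI$ away from $0$. By homogeneity it suffices to consider a unit vector $z$. Polar integration shows that $N(z)^q$ is a constant multiple of $\int_{\mathbb R^d}(u'z)^qe^{-v(u)^2}du$. Let $U$ have density proportional to this integrand, and put $\xi_h=U'h/U'z$. Differentiation gives $h'\nabla N(z)=N(z)E\xi_h$ and
$$\tfrac12h'\nabla^2(N^2)(z)h=N(z)^2\{(q-1)\mathrm{Var}\,\xi_h+(E\xi_h)^2\}.\tag{8}$$

Let $z_\perp$ be a unit vector orthogonal to $z$. Condition on the component of $U$ orthogonal to $z_\perp$, which fixes $U'z$. The conditional density of $U'z_\perp$ is proportional to $e^{-V(t)}$, where $V$ is a minimum of quadratics with leading coefficients at most $C$.

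Let $t_0$ minimize $V$. The quadratic that attains $V(t_0)$ majorizes $V$, so it is also minimal at $t_0$. Hence $V(t)\le V(t_0)+C(t-t_0)^2$. The conditional density is therefore bounded by $C$, and the conditional variance is at least $c$.

Polar integration also gives $Ev(U)^2=(d+q)/2$. Consequently
$$\mathrm{Var}\,\xi_{z_\perp}\ge cE(U'z)^{-2}\ge c/E\|U\|^2\ge c/d.$$
Moreover, $|E\xi_{z_\perp}|\le N(z_\perp)/N(z)\le C$. For $h=\alpha z+\beta z_\perp$, the right side of (8) is thus at least
$$c\{\beta^2+(\alpha+\beta E\xi_{z_\perp})^2\}\ge c\|h\|^2.$$

Finally, $R(y)^2$ is the $L^{q/2}(\rho)$ norm of $N(y-\cdot)^2$. Differentiate twice and discard the nonnegative term that comes from the convexity of this norm. Then
$$\nabla^2(R^2)(y)\succeq c\int\Big(\frac{N(y-x)}{R(y)}\Big)^{q-2}\rho(dx)\;I.$$
By Hölder's inequality between the exponents $q-2$ and $2q$, the integral is at least $\{R(y)/\|N(y-\cdot)\|_{L^{2q}(\rho)}\}^4$. By (7), this is at least $c$.

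(iv) If $\Delta>0$, comparison with $x_*$ in (5) gives $A(T^\eta)^2\le(1+C\eta)\Delta^2$. This is trivially true if $\Delta=0$. By (ii), $\|T^\eta-x\|\le C\Delta+\|x-x_*\|\le CA(x)$. $\square$

**Proof of Lemma 3.** (i) Monotonicity is clear. For $t_i>\tau(Y_i)$, put $\alpha_i=t_i/(t_1+t_2)$. Convexity gives
$$E\cosh(\lambda(Y_1+Y_2))\le\sum_i\alpha_iE\cosh(\lambda Y_i/\alpha_i)\le\exp\{\lambda^2(t_1+t_2)^2\}.$$
The scaling rule is immediate for $b\ge1$. For $b\le1$, use $\cosh(bx)\le(\cosh x)^b$ and Jensen's inequality. For a constant, $\cosh(\lambda b)\le e^{\lambda^2b}$ when $\lambda\ge1$.

(ii) For $\lambda\ge1$, the functions $\cosh(\lambda x)$ and $\cosh(\lambda\log x)=(x^\lambda+x^{-\lambda})/2$ are convex. Jensen's inequality and Fubini's theorem give the first two bounds. The rest follows from $\log(d\hat\Pi/d\Pi)=Y-\log\int e^Yd\Pi$. $\square$

**Proof of Lemma 4.** Normalize $\|f\|_r=1$. Let $M=\max(1,|f|)$, so that $\int M^rd\nu\le2$, and let $\Pi$ be the probability measure proportional to $M^r\nu$. Put $b=\int\phi(\hat f-f)\,d\nu$. Then $|b|\le2\int D\,d\Pi\le1/2$, so $\tau(rb)\le2t$.

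Write $\hat f=(1+b)(f+\xi)$. Then $\int\phi\xi\,d\nu=0$ and $|\xi|\le MD'$, where $D'=2(D+|b|)\le3/2$ and $\tau(rD'(\alpha))\le6t$. The linear term of the binomial expansion vanishes, so
$$1\le\|f+\xi\|_r^r\le1+2\int(e^{rD'}-1-rD')\,d\Pi\le\int\cosh(2rD')\,d\Pi.$$
The first inequality is Hölder's. The last uses $2(e^x-1-x)\le4(\cosh x-1)\le\cosh2x-1$.

Thus $\Gamma=r\log\|f+\xi\|_r$ lies in $[0,3r]$. Jensen's inequality gives $E\Gamma\le144t^2$, and Lemma 3 gives $\tau(\Gamma)\le12t$. The lemma follows from
$$r\log\|\hat f\|_r=r\log(1+b)+\Gamma,\qquad\gamma=(1+b)(e^{\Gamma/r}-1)\le C\Gamma/r.\qquad\square$$

**Proof of Lemma 5.** Hats denote objects built from $(\hat m,\hat s)$. Lemma 2 applies to them with $2\kappa$ in place of $\kappa$. Note that $\Delta\le A(0)\le C$. Every bound on $\tau$ below holds at each fixed value of the arguments.

*Step 1: the soft outlyingness.* By Lemma 3, the function $\Lambda_s=\log(d\nu_{\hat s}/d\nu_s)$ satisfies $|\Lambda_s|\le Cd\delta$ and $\tau(\Lambda_s)\le Cda$. Put $\chi=(s/\hat s)e^{\Lambda_s/p}$. Then $|\log\chi|\le C\delta$ and $\tau(p\log\chi)\le Cpa$.

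The numbers $A(x)$ and $\hat A(x)$ are the $L^p(\nu_s)$ norms of
$$f_x=\frac{u'x-m}{s},\qquad\hat f_x=\chi\,\frac{u'x-\hat m}{s},$$
and $|\hat f_x-f_x|\le C(|f_x||\log\chi|+Z)$. In particular, $\hat A(x_*)\le C(\Delta+\delta)$. Lemma 2(iv) then gives $\|\hat T^\eta-T^\eta\|\le C(\Delta+\delta)$. This proves the lemma when $\Delta\le C_1\delta$, for any fixed constant $C_1$.

From now on assume $\Delta>C_1\delta$, with $C_1$ large. Since $A(x)\ge\Delta$, Lemma 4 applies to $f_x$ with $D=C(|\log\chi|+Z/\Delta)$ and $t=Cpa/\Delta$. It and the triangle inequality give
$$|\log(\hat A/A)|\le C\delta/\Delta,\qquad\tau(p\log(\hat A/A))\le Cpa/\Delta.\tag{9}$$
Apply Lemma 3(i) with $b=d/p\le1$, and then Lemma 3(ii). We obtain
$$|\log(d\hat\rho/d\rho)|\le Cd\delta/\Delta,\qquad\tau(\log(d\hat\rho/d\rho))\le C\sqrt{dp}\,a/\Delta.\tag{10}$$

*Step 2: the function $v$.* We claim that
$$|\log(\hat v/v)|\le C\delta,\qquad\tau(d\log(\hat v/v))\le Cda.\tag{11}$$
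Let $\mathcal K=\{cI\preceq\Sigma\preceq CI\}$ contain the feasible sets in (4) for both pairs. Let $j_\Sigma(u)$ be the function whose norm is $J(\Sigma)$. Absorbing the factor $e^{\Lambda_s/q}$, write $\hat J(\Sigma)=\|\hat j_\Sigma\|_{L^q(\nu_s)}$. For all $\Sigma\in\mathcal K$ we have $2\le j_\Sigma\le C$ and
$$|\hat j_\Sigma-j_\Sigma|\le D_1:=C(Z+|\Lambda_s|/q).$$
Here $D_1\le C\delta$ and $\tau(qD_1)\le Cda$.

For a nonrandom $\Sigma_0\in\mathcal K$, put $\phi=(j_{\Sigma_0}/J(\Sigma_0))^{q-1}$, so that $\phi\ge0$ and $\int\phi\,d\nu_s\le1$. Let
$$Y(\Sigma_0)=|\hat J(\Sigma_0)-J(\Sigma_0)|+\int\phi D_1\,d\nu_s.$$
Then $Y(\Sigma_0)\le C\delta$, and $\tau(d\,Y(\Sigma_0))\le Cda$ by Lemmas 3 and 4. Hölder's inequality and the convexity of $j_\Sigma(u)$ in $\Sigma$ give, simultaneously for all $\Sigma\in\mathcal K$,
$$\hat J(\Sigma)\ge\int\phi\hat j_\Sigma\,d\nu_s\ge J(\Sigma_0)+\langle\nabla J(\Sigma_0),\Sigma-\Sigma_0\rangle-Y(\Sigma_0).\tag{12}$$
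Taking $\Sigma_0$ to be a minimizer $\Sigma_*$ of $J$ shows that $|\hat J_*-J_*|\le Y(\Sigma_*)$.

Fix a unit vector $u$. Let $\Sigma_u$ attain $v(u)^2$, and put $Y_u=2Y(\Sigma_*)+Y(\Sigma_u)$. The Lagrange conditions give $J(\Sigma_u)=2J_*$ and $uu'+\lambda\nabla J(\Sigma_u)=0$ for some $\lambda>0$. By convexity, $\lambda J_*\le u'(\Sigma_*-\Sigma_u)u$, so $\lambda\le C$.

If $\hat J(\Sigma)\le2\hat J_*$, then (12) gives $\langle\nabla J(\Sigma_u),\Sigma-\Sigma_u\rangle\le Y_u$. Hence $\hat v(u)^2\ge v(u)^2-CY_u$.

Conversely, $\hat J(\Sigma_u)\le2\hat J_*+Y_u$. Form the convex combination of $\Sigma_u$ and a minimizer of $\hat J$, with weight $Y_u/\hat J_*\le1$ on the latter. It satisfies $\hat J\le2\hat J_*$. Hence $\hat v(u)^2\le v(u)^2+CY_u$. This proves (11).

*Step 3: the penalty.* The numbers $R(y)$ and $\hat R(y)$ are the $L^q(\rho\otimes\nu_v)$ norms of $g_y=u'(y-x)/v(u)$ and $\chi_1g_y$, where
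$$\chi_1=\frac v{\hat v}\Big(\frac{d\nu_{\hat v}}{d\nu_v}\,\frac{d\hat\rho}{d\rho}\Big)^{1/q}.$$
By (10), (11) and Lemma 3,
$$|\log\chi_1|\le C\delta/\Delta,\qquad\tau(q\log\chi_1)\le C\sqrt{dp}\,a/\Delta.\tag{13}$$
So Lemma 4 applies to $g_y$ with $D=|\chi_1-1|$.

*Step 4: the minimizers.* Put $y=T^\eta$, which is nonrandom, and $z=\hat T^\eta-y$. Let $\gamma_A$ and $\gamma_R$ be the quantities $\gamma$ of Lemma 4 for $f_y$ and $g_y$. Then
$$E(\gamma_A+\gamma_R)\le Cpa^2/\Delta^2.\tag{14}$$

With $\phi$ as in Lemma 4 for $f_y$, Hölder's inequality gives
$$\hat A(y+z)\ge\int\phi\hat f_y\,d\nu_s+\int\phi\chi\,\frac{u'z}{s}\,d\nu_s.$$
Here $\int|\phi|\,d\nu_s\le1$ and $\int\phi\,(u'z/s)\,d\nu_s=z'\nabla A(y)$. The same argument applies to $R$. Therefore
$$\begin{aligned}\hat A(y+z)-\hat A(y)&\ge z'\nabla A(y)-C\delta\|z\|-A(y)\gamma_A,\\ \hat R(y+z)-\hat R(y)&\ge z'\nabla R(y)-C(\delta/\Delta)\|z\|-R(y)\gamma_R.\end{aligned}$$

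At $y$, Lemma 2 gives $A\asymp R\asymp\Delta$ and bounded gradients. By (9) and (13), $|\hat A-A|+|\hat R-R|\le C\delta$ at $y$. Also $A\nabla A+\eta R\nabla R=0$ there. Using $\alpha^2-\beta^2\ge2\beta(\alpha-\beta)$, we find that $\hat H=\hat A^2+\eta\hat R^2$ satisfies
$$\hat H(y)-\hat H(y+z)\le C\delta\|z\|+C\Delta^2(\gamma_A+\gamma_R).$$
Since $y+z$ minimizes $\hat H$, Lemma 2(iii) shows that the left side is at least $c\eta\|z\|^2$. Thus
$$\|z\|^2\le C\delta^2/\eta^2+C\Delta^2(\gamma_A+\gamma_R)/\eta,$$
and (14) completes the proof. $\square$

**Proof of Theorem 1.** We have $A\le O(\cdot,F)$, and $O(\cdot,F)$ is $\kappa$-Lipschitz. So Lemma 2(iv) gives the first two assertions.

By Lemma 1(ii), $O(0,F)\le C$. Hence $O^*(F)\le C$ and $\|T^\eta\|\le C$. By B3 and Lemma 1(i), the function $(u'T^\eta-m(u))/s(u)$ is Hölder continuous on the sphere, with exponent $1/\kappa$ and constant $C$. Its modulus is therefore at least $O(T^\eta,F)-\eta$ on a cap of radius $c\eta^\kappa$. By (6), the choice of $p$ and Lemma 2(iv),
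$$O(T^\eta,F)-\eta\le(c\eta^\kappa)^{-d/p}A(T^\eta)\le e^{C\eta}(1+C\eta)O^*(F)\le O^*(F)+C\eta.\qquad\square$$

**Proof of Theorem 2.** Let $D_u=\sup_y|F_{nu}(y)-F_u(y)|$, which dominates the Lévy distance. We use two standard facts.

First, halfspaces have VC dimension $d+1$, so $E\sup_uD_u\le C\sqrt{d/n}$ [16, Section 8.3]. By the bounded differences inequality, the event
$$\mathcal G=\Big\{\sup_uD_u\le C\sqrt{(d+t)/n}\Big\}$$
has probability at least $1-e^{-t}$.

Second, $P(D_u>x)\le2e^{-2nx^2}$ for each $u$ [17]. Hence $E\exp(nD_u^2)\le3$.

On $\mathcal G$, Lemma 1(i) shows that $(m_n,s_n)$ is admissible and that
$$Z(u)\le C(D_u+d/n)\le\delta:=C\sqrt{(d+t)/n}.$$

Let $\mathcal B\subset\mathcal G$ be any event with $P(\mathcal B)\ge e^{-t}$, and work under $P(\cdot\mid\mathcal B)$. Jensen's inequality gives $E\exp(nD_u^2/t)\le3e$, so $ED_u^{2j}\le3e\,j!\,(t/n)^j$. Summing the series for $\cosh$ gives $E\cosh(\lambda D_u)\le\exp(3e\lambda^2t/n)$ for all $\lambda$. Also $\tau(d^2/n)\le d/\sqrt n$ by Lemma 3(i).

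Hence Lemma 5 applies, with a larger constant in place of $\kappa$ and with $a=C\sqrt{t/n}$. Since $p\ge2d/\eta$, it yields
$$E\big(\|T_n^\eta-T^\eta(F)\|^2\mid\mathcal B\big)\le C_2\,\frac{pt}{n\eta}.$$
This inequality cannot hold for $\mathcal B=\mathcal G\cap\{\|T_n^\eta-T^\eta(F)\|^2>C_2pt/(n\eta)\}$. That event therefore has probability less than $e^{-t}$. $\square$

**Proof of Theorem 3.** By Theorem 1, $T^{c\eta}$ is $\eta$-deep on $\mathcal F$. Put $r=Cd\log(e/\eta)/(n\eta^2)$ with $C$ large. If $r\ge1$, the upper bound is trivial. Otherwise Theorem 2 applies for all $1\le t\le1/r$, and integrating its tail bound gives risk at most $3r$.

We turn to the lower bound. In the rest of this proof, constants depend only on $w$. Let $\ell=\lfloor(d-1)/2\rfloor\ge d/4$. Write unit vectors as
$$u=(t,u_1,u_2)\in\mathbb R\times\mathbb R^\ell\times\mathbb R^{d-1-\ell},$$
and regard $\mathbb R^\ell$ as a subspace of the last factor when needed. For $0<\zeta\le1$, put $\zeta_+=\zeta$, $\zeta_-=0$ and $h_\pm=\|u_2-\zeta_\pm u_1\|$. Let $t_+=1/3$ and $t_-=-2/3$.

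*Step 1: a function with two sharp ridges.* Let $\mathcal P$ be the linear span of the functions $\arctan(\lambda t)$, $\lambda\in\mathbb R$, on $[-1,1]$. Differentiation in $\lambda$ at $0$ shows that its $C^2$ closure contains all odd polynomials, and hence all odd $C^2$ functions. A dense subspace remains dense after finitely many consistent continuous linear constraints are imposed. We can therefore fix $P,P_+,P_-\in\mathcal P$ such that
$$P(t_\pm)=1,\qquad P(t)\le1-c\min_\pm(t-t_\pm)^2,\qquad t_\pm P_\pm'(t_\pm)=1,\qquad P_\pm'(t_\mp)=0.$$
To obtain $P$, approximate a smooth odd function whose only global maxima are nondegenerate ones of height 1 at $t_\pm$, keeping its values and first derivatives there.

For $\theta\in\mathbb R^\ell$ with $\|\theta\|\le\zeta$, and for $0<\gamma\le1$, define
$$g(u)=P(t)+\sum_\pm\Big\{P_\pm\Big(\frac t{1+\gamma h_\pm}\Big)-P_\pm(t)\Big\}+\arctan(t+\theta'u_1)-\arctan t.$$
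Given $u$, choose the sign for which $\varrho=|t-t_\pm|$ is smaller. Since $|h_+-h_-|\le\zeta$, Taylor's formula gives
$$g(u)=P(t)+\frac{\theta'u_1}{1+t_\pm^2}-\gamma h_\pm+O\big(\varrho(\gamma h_\pm+\zeta)+\gamma^2h_\pm^2+\zeta^2\big),$$
with an implied constant free of $\gamma$. Use $P(t)\le1-c\varrho^2$ to absorb the cross term, at a cost $O(\gamma^2h_\pm^2+\zeta^2)$. Since $h_\pm\le2$, we can fix $\gamma$ so small that
$$g(u)\le1+\frac{\theta'u_1}{1+t_\pm^2}-ch_\pm+C\zeta^2.\tag{15}$$
The same expansion gives
$$g(u)=1+\frac{\theta'u_1}{1+t_\pm^2}+O(\zeta^2)\qquad\text{if }t=t_\pm\text{ and }h_\pm=0.\tag{16}$$

*Step 2: the distributions.* On the sphere, $g$ is a finite sum
$$g(u)=\sum_ic_i\arctan\frac{u'a_i}{\|u\|+\|B_iu\|}.$$
The coefficients $c_i>0$ are fixed, $\|a_i\|\le C$, and $B_iu$ is either $0$ or $\gamma(u_2-\zeta_\pm u_1)$. Signs have been absorbed into the $a_i$. Only one term involves $\theta$, and it has $a_i=(1,\theta,0)$ and $B_i=0$.

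Let $V_1,V_2$ be independent standard spherical Cauchy vectors of the appropriate dimensions, and put $Y_i=a_i+V_1+B_i'V_2$. Then $u'Y_i$ is Cauchy with center $u'a_i$ and scale $1+\|B_iu\|\in[1,3]$.

For a small constant $\alpha>0$ and a large number $\Lambda$, let $F^\theta$ be the mixture with

- weight $3/4$ on $N(0,I_d)$,
- weight $\pi\alpha c_i$ on the law of $\Lambda Y_i$, for each $i$,
- the remaining weight on the law of $\Lambda V_1$.

By Lemma 1(iii), $F^\theta$ satisfies B1 and B2. The Kolmogorov distance between the laws of $\Lambda u'Y_i$ and $\Lambda\tilde u'Y_i$ is free of $\Lambda$ and is at most $C\|u-\tilde u\|$. So B3 holds as well. Thus $F^\theta\in\mathcal F$ for $\kappa\ge\kappa_0$, where $\kappa_0$ is free of $d,\zeta,\theta$ and $\Lambda$.

As $\Lambda\to\infty$, the projection $F^\theta_u$ tends to
$$\tfrac34N(0,1)+(\tfrac18+\varphi)\delta_{+\infty}+(\tfrac18-\varphi)\delta_{-\infty},\qquad\varphi=\alpha g(u).$$
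The distribution functions differ at $y$ by at most $|y|/\Lambda$. The median $a(\varphi)$ and the MAD $b(\varphi)$ of the limit solve
$$\Phi(a)=\tfrac12+\tfrac43\varphi,\qquad\Phi(a+b)-\Phi(a-b)=\tfrac23,$$
where $\Phi$ is the standard normal distribution function.

We have $W(\pm\infty)=0$ and $\psi(\pm\infty)=\pm w'(0)$, and $W'$ and $\psi'$ are integrable. Hence $s(u)\to b(\varphi)$ and $m(u)\to M(\varphi)$, uniformly in $u$ and $\theta$. For Med, $M=a$. For PWM, with $\xi$ standard normal,
$$M=a+b\,\frac{E\psi((\xi-a)/b)+\frac83w'(0)\varphi}{EW((\xi-a)/b)}.$$

Near $0$, $M$ is smooth and odd, and $b$ is smooth, even and positive. Moreover $M'(0)>0$. This is clear for Med. For PWM, with $\xi_0=\xi/b(0)$,
$$M'(0)=\frac{-a'(0)E[\xi_0W'(\xi_0)]+\frac83b(0)w'(0)}{EW(\xi_0)}>0,$$
because $W$ is nonconstant and nonincreasing in $|t|$.

*Step 3: all nearly deepest points reveal $\theta$.* Put
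$$\lambda_*=M(\alpha)/b(\alpha),\qquad K(y)=M(\alpha y)-\lambda_*b(\alpha y).$$
Both sides of (15) lie in a fixed compact interval. Fix $\alpha$ so small that the mixture weights are nonnegative and $K'>0$ on this interval. Note that $K(1)=0$.

Put $\beta_\pm=K'(1)/(1+t_\pm^2)$ and $\beta=\beta_+-\beta_->0$. From (15),
$$K(g(u))\le\beta_\pm\theta'u_1-c_0h_\pm+C\zeta^2\tag{17}$$
for a constant $c_0>0$. For the directions in (16), $K(g(u))=\beta_\pm\theta'u_1+O(\zeta^2)$. The limiting outlyingness $O_\infty$ satisfies
$$O_\infty(x)-\lambda_*=\sup_u\frac{K(g(u))-u'x}{b(\alpha g(u))}.$$

Reparametrize by $\theta=\zeta\vartheta/\beta$, where $\|\vartheta\|\le r_0:=\min(\beta,c_0)$. The point $x^\circ=(0,\beta_-\theta,\vartheta)$ satisfies $u'x^\circ\ge\beta_\pm\theta'u_1-r_0h_\pm$ for both signs. So (17) gives $O_\infty(x^\circ)\le\lambda_*+C\zeta^2$.

All $\eta$-deep points, and $x^\circ$, lie in a ball of fixed radius. Choose $\Lambda$ so large that $|O(\cdot,F^\theta)-O_\infty|\le\zeta^2$ on this ball, for all $\theta$. Then every $\eta$-deep point $x=(x_0,x_1,x_2)$ has $O_\infty(x)\le\lambda_*+\eta+C\zeta^2$.

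Test this inequality on the directions in (16). For them, $u_1$ ranges over a sphere of radius
$$r_\pm=\{(1-t_\pm^2)/(1+\zeta_\pm^2)\}^{1/2}\ge1/2.$$
With $\bar x_2$ the projection of $x_2$ on $\mathbb R^\ell$, we obtain
$$r_\pm\|\beta_\pm\theta-x_1-\zeta_\pm\bar x_2\|-t_\pm x_0\le C(\eta+\zeta^2).$$
Adding twice the $+$ inequality to the $-$ inequality eliminates $x_0$. So both norms are at most $C(\eta+\zeta^2)$. Subtracting the two vectors eliminates $x_1$ and gives
$$\|\bar x_2-\vartheta\|\le C(\eta/\zeta+\zeta).$$
Take $\zeta=C_3\eta$ with $C_3$ large. There is then a constant $\eta_0>0$ such that, for $0<\eta\le\eta_0$,
$$\|\bar x_2-\vartheta\|\le r_0/4\quad\text{for every $\eta$-deep point $x$ of }F^\theta.\tag{18}$$

*Step 4: the information bound.* The spherical Cauchy location family has Fisher information $\frac{d+1}{d+3}I_d$. Hiding the mixture label cannot increase information. So the information matrix of the sample for $\vartheta$ has trace at most $n\ell\zeta^2/\beta^2$.

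Let $L$ be $\eta$-deep, and let $L_n$ have maximal risk $\mathcal E$. Let $\bar L(\vartheta)$ be the $\bar x_2$-part of $L(F^\theta)$. Let $\hat\vartheta$ be the same part of $L_n$, projected onto the ball of radius $2r_0$. By (18), this ball contains $\bar L(\vartheta)$, so
$$E_\vartheta\|\hat\vartheta-\bar L(\vartheta)\|^2\le C_4\mathcal E.$$
If $C_4\mathcal E\ge r_0^2/16$, we are done. Otherwise (18) shows that $G(\vartheta)=E_\vartheta\hat\vartheta$ satisfies $\|G(\vartheta)-\vartheta\|\le r_0/2$ for $\|\vartheta\|\le r_0$.

The estimator $\hat\vartheta$ is bounded, and the score is bounded and continuous, so $G$ is continuously differentiable. By the divergence theorem, the average of $\operatorname{div}G$ over the ball $\|\vartheta\|\le r_0$ is at least $\ell/2$. At some $\vartheta$, writing $\mathcal S$ for the score of the sample,
$$\ell/2\le\operatorname{div}G(\vartheta)=E_\vartheta[(\hat\vartheta-\bar L(\vartheta))'\mathcal S]\le(C_4\mathcal E\,n\ell)^{1/2}\,\zeta/\beta.$$
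Hence $\mathcal E\ge cd/(n\eta^2)$.

For $\eta_0<\eta\le1$, use the family $N(\vartheta,I_d)$ with $\|\vartheta\|\le4$. Every $\eta$-deep point is within distance 1 of $\vartheta$. Step 4, with $r_0=4$, all $d$ coordinates and information trace $nd$, gives $\mathcal E\ge c\min(1,d/n)$, which suffices.

Finally, a $0$-deep functional is $\eta$-deep for every $\eta>0$. So $\mathcal R(n,d,0)\ge c$. $\square$

**Proof of Theorem 4.** The control of the scale follows [2, 15]. Replace $j\le\lfloor(n-d-1)/2\rfloor$ observations, and put $h=\lfloor(n+d+1)/2\rfloor$. All bounds below are uniform over unit directions and over replacements.

Since $j<n/2$, the projected medians are bounded. Since $n-j\ge h$, the $h$th smallest absolute deviation is bounded. Since $h-j\ge d+1$, this deviation is at least half the least width of a simplex spanned by $d+1$ original points. That width is positive by general position.

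The value $s_n(u)$ lies between half this deviation and the deviation itself. Thus $s_n$ and $1/s_n$ are uniformly bounded, and so is $m_n$ by Lemma 1(ii). Lemma 2(iv) with $x=0$ bounds $T_n^\eta$. $\square$

**Proof of Theorem 5.** By equivariance, take $\theta=0$ and $B=I$. By Lemma 1(iii), both $F_0$ and $F$ satisfy B1 and B2. Theorem 2 gives the second assertion.

The projections of $F$ and $F_0$ are within Lévy distance $\epsilon$, and $\mu$ vanishes at the projections of $F_0$. Hence $|m(u)|\le C\epsilon$ on the sphere, by Lemma 1(i) when $\epsilon\le c$ and by Lemma 1(ii) otherwise. Theorem 1 gives $\|T^1(F)\|\le C\,O(0,F)\le C\epsilon$. $\square$
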